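# The Anderson transition on heterogeneous random trees: mobility edges at strong disorder for an arbitrary degree distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the Anderson transition on the Galton–Watson tree that describes the configuration model at infinite size. The on-site energies have a strictly positive, sufficiently smooth density, the energy ranges over a compact interval, and the hopping $t$ lies below a threshold that does not depend on the degree distribution. The degrees need only have a finite mean. We prove that the spectrum is pure point where a certain function of the energy is below one, and purely absolutely continuous on infinite trees where it is above one. We compute this function and its derivative to leading order as $t\to0$, uniformly in the degree distribution. This gives sharp mobility edges for negative binomial degrees in the high-connectivity limit. For power-law degrees with exponent $\gamma$, the critical hopping scales anomalously with the connectivity if $5/2<\gamma<3$, and strong disorder fails to localize if $2<\gamma\le5/2$. For some degree distributions, increasing the disorder drives infinitely many transitions.

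## 1. Introduction

A quantum particle in a random potential may be extended or localized, depending on its energy and on the strength of the disorder [1]. Trees provide the mean-field theory of this transition, because their resolvent obeys a closed distributional equation [2]. On the tree associated with a random graph, that equation contains two sources of randomness: the potential and the degrees.

Silva and Metz [3] solved the resolvent equations without a potential, for an arbitrary degree distribution, in the high-connectivity limit. In their solution the self-energy of a node is proportional to its degree. Later work applied it to multifractality and to the Laplacian [4, 5]. At the end of [3] they asked how on-site disorder and degree fluctuations together modify the Anderson transition.

The transition is well understood on regular trees. Localization and delocalization were proved in [6, 7], and Aizenman and Warzel [8] obtained nearly complementary criteria for the two phases. For a large branching number $K$ and a potential with density $\rho$, Bapst [9] derived the critical hopping $1/(4\rho K\ln K)$. Aggarwal and Lopatto [10] proved that sharp mobility edges exist in this regime, with consequences for random regular graphs [11]. Lévy matrices were treated in [12]. On Galton–Watson trees there are results on the existence and absence of absolutely continuous spectrum [13–16], and the Anderson model on complex networks has been studied numerically [17]. We know of no earlier theorem that locates the transition when both the potential and the degrees are random.

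In this paper we answer the question of [3] at strong disorder, on compact energy intervals, for positive and sufficiently smooth $\rho$. The answer is a single formula, Eq. (6), valid for every degree distribution of finite mean. The mean branching number may be infinite. For regular trees the formula recovers the mobility edges of [10] on compact intervals, under our hypothesis on $\rho$.

For negative binomial degrees, heterogeneity only renormalizes the branching number. Broader distributions behave differently, because the self-energy of a hub exceeds its on-site energy. Stronger disorder reduces this self-energy and makes the hub more transparent. We show that, as a result, disorder can delocalize the particle, even at the band centre of a tree with bounded degrees. An inverse transition of a different origin has been observed numerically in flat-band lattices [18].

We work with the real solution of the resolvent equation and its transfer operator, as in [2, 9, 10]. Delocalization through rare resonant paths, tested against a quantile of the imaginary part of the resolvent, is the mechanism of [8]. Two further steps handle arbitrary degrees. We reduce the transfer operator to a $2\times2$ matrix, and we give a form of the resonance argument that needs only the expected number of resonant paths of a fixed length.

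Section 2 introduces the model. Section 3 states and proves the main theorem, section 4 applies it to specific degree distributions, and section 5 discusses the results. The appendix analyses the real solution.

## 2. The general setting

Let $(p_k)$ be a degree distribution with finite mean $c$ and $p_0+p_1<1$. The local limit of the configuration model is a random tree $\mathbb T$. Its root $o$ has $k$ children with probability $p_k$. Every other vertex has an independent number $K$ of children, with
$$\mathbb P(K=k)=q_k=(k+1)p_{k+1}/c .$$
The *cavity tree* is defined in the same way, except that its root also has offspring law $q$.

We study the operator
$$H=tA+V ,$$
where $A$ is the adjacency operator of $\mathbb T$ and $1/t$ measures the disorder. The on-site energies $V_x$ are independent of each other and of the tree. Their common continuous density satisfies
$$\rho>0\ \text{ on }\mathbb R,\qquad |\hat\rho(s)|\le C(1+|s|)^{-3},\qquad \hat\rho(s)=\int e^{-isv}\rho(v)\,dv. \tag{1}$$
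Gaussian and Cauchy densities are examples.

Almost surely, $H$ is essentially self-adjoint on finitely supported vectors. We recall the standard argument [20]. The tree is unimodular, so its bounded equivariant operators form a von Neumann algebra with the finite faithful trace $\mathbb E\langle\delta_o,\cdot\,\delta_o\rangle$ [19]. Let $P_D$ project on the vertices $x$ for which $|V_x|$, the degree of $x$ and the degrees of its neighbours are at most $D$. Since $HP_D$ is bounded, the range of $P_D$ meets each deficiency space trivially. The projection on a deficiency space therefore has trace at most $1-\operatorname{tr}P_D$, which tends to zero. Deleting an edge is a bounded perturbation, so the conclusion also holds on the cavity tree.

Let $H_x$ be the restriction of $H$ to $x$ and its descendants. For $z=\lambda+i\eta$ with $\eta>0$, put $G_x=\langle\delta_x,(H_x-z)^{-1}\delta_x\rangle$. Writing $\partial x$ for the children of $x$, we have
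$$G_x=\frac1{V_x-z-t^2\sum_{y\in\partial x}G_y}. \tag{2}$$
On the cavity tree this gives the distributional equation
$$G\overset d=\frac1{V-z-t^2\sum_{i=1}^KG_i}, \tag{3}$$
where the $G_i$ are copies of $G$ and all variables on the right are independent.

Let $\mu_x$ be the spectral measure of $H$ at $\delta_x$. We call a Borel set $B$ *localized* if almost surely every $\mu_x$ is pure point on $B$. We call it *extended* if, almost surely on the event that $\mathbb T$ is infinite, every $\mu_x$ is equivalent to Lebesgue measure on $B$. By unimodularity it suffices to check either property at the root [19].

We use three standard facts [21, 22].

* **Boundary values.** For almost every $\lambda$, the limit $G_o(\lambda+i0)$ exists and is finite, and $\pi^{-1}\operatorname{Im}G_o(\lambda+i0)$ is the density of the absolutely continuous part of $\mu_o$. The singular part is carried by the energies where $\operatorname{Im}G_o$ diverges.
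* **Spectral averaging.** If $B$ does not depend on $V_o$, the average of $\mu_o(B)$ over $V_o$ is at most $\|\rho\|_\infty|B|$.
* **Simon–Wolff criterion.** If almost surely $\int(v-\lambda)^{-2}\mu_o(dv)<\infty$ for almost every $\lambda$ in an interval, then $\mu_o$ is almost surely pure point there.

## 3. The strong-disorder limit of the resolvent equations

### 3.1. The criterion

Fix a compact interval $I$. Constants denoted by $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho$ and $I$ in this section and in the appendix. We take $t$ small in terms of $\rho$ and $I$, and set
$$\varepsilon=(\ln 1/t)^{-1/2}.$$

For $\operatorname{Im}z\ge0$ and $u\ge0$ define
$$g(z)=i\int_0^\infty\hat\rho(s)e^{isz}ds,\qquad \rho_u(\lambda)=\frac1\pi\operatorname{Im}g\big(\lambda+u\,g(\lambda)\big). \tag{4}$$
Thus $g$ is the Stieltjes transform of $\rho$, and $\rho_0=\rho$. The function $\rho_{kt^2}$ is the mean local density of states of a node with self-energy $kt^2g(\lambda)$, which is the form of self-energy found in [3]. Put
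$$L_k=\frac{1+kt^2}{t},\qquad a_j(\lambda)=t\sum_{k\ge1}kq_k\,\rho_{kt^2}(\lambda)\,(\ln L_k)^j\quad(j=0,1,2), \tag{5}$$
and
$$\boxed{\ \Theta(\lambda)=2a_1(\lambda)+2\sqrt{a_0(\lambda)\,a_2(\lambda)}\ } \tag{6}$$

**Theorem 1.** *Assume (1). There are constants $t_0,C>0$, depending only on $\rho$ and $I$, such that the following holds for all $0<t\le t_0$ and every degree distribution as in section 2.*

*(a) If $\Theta>2$ throughout $I$, where $\Theta=\infty$ is allowed, then $I$ is extended.*

*(b) Otherwise there is a Lipschitz function $r$ on $I$ with*
$$\sup_I|r-\Theta|+\operatorname{Lip}_I(r-\Theta)\le C\varepsilon,$$
*such that $\{r<1\}$ is localized and $\{r>1\}$ is extended.*

In particular, the sign of $\Theta-1$ decides the phase wherever $|\Theta-1|>C\varepsilon$. On an interval where $|\Theta'|>C\varepsilon$, the function $r$ is strictly monotone, so the phases can change there only at a single point.

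We first record some elementary bounds. For $\lambda\in I$ and $u\ge0$,
$$\rho_u(\lambda)\asymp\frac1{1+u},\qquad |\partial_\lambda\rho_u(\lambda)|\le\frac C{1+u}. \tag{7}$$
Indeed, the point $\zeta=\lambda+ug(\lambda)$ satisfies $\operatorname{Im}\zeta\asymp|\zeta-\lambda|\asymp u$. The upper bounds follow from $|g(\zeta)|\le C/(1+\operatorname{Im}\zeta)$ and $|g'(\zeta)|\le C/(1+\operatorname{Im}\zeta)^2$. For the lower bound, restrict the Poisson integral of $\rho$ to $|v-\lambda|\le\min(u,1)$.

Define $\chi=\mathbb E[Kt^2/(1+Kt^2)]$. Then
$$a_0\asymp\chi/t,\qquad a_1^2\le a_0a_2,\qquad \Theta\ge4a_0\ln(1/t). \tag{8}$$
The function $\Theta$ is finite exactly when $\mathbb E\ln^2(1+K)<\infty$. In that case each $a_j$ is continuously differentiable with $|a_j'|\le Ca_j$, so its values at different points of $I$ are comparable.

### 3.2. The real solution

Consider a solution of (3) at $z=\lambda$ whose law is supported on $\mathbb R$. For $k\ge1$, let $f_k$ be the density of
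$$\xi=\frac{V-\lambda}t-t\sum_{i=1}^{k-1}G_i. \tag{9}$$
This is the effective on-site energy, in units of $t$, that a path sees at a vertex with $k$ children. By (1), $f_k$ is bounded, continuous and strictly positive. Put $b_k=t\rho_{kt^2}(\lambda)$, so that $b_k\asymp1/L_k$.

For a quantity depending on the energy, $\delta$ denotes its difference quotient between two points of $I$.

**Lemma 1.** *Suppose $\chi\le\varepsilon^4$. For each $\lambda\in I$, equation (3) has exactly one real solution. For all $k\ge1$,*
$$|f_k(\xi)-b_k|\le\frac{C\varepsilon}{L_k}\quad\text{for }|\xi|\le\varepsilon^2L_k,\qquad \|f_k\|_2\le\frac C{\sqrt{L_k}}. \tag{10}$$
*The same bounds hold with $\delta f_k,\delta b_k$ in place of $f_k,b_k$.*

The proof is in the appendix.

### 3.3. The transfer operator

Let $\mathcal B$ be the Banach lattice of real functions on $\mathbb R$ with norm $X(h)+Y(h)$, where
$$X(h)=\operatorname*{ess\,sup}_{|w|\le1}|h(w)|,\qquad Y(h)=\int_{|w|>1}|h(w)|\frac{dw}{|w|}.$$
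Write $\check h(v)=h(1/v)/|v|$. Then $|\check h|$ has mass $Y(h)$ on $[-1,1]$ and is at most $X(h)/|v|$ outside. Define
$$T_fh(w)=\int f(w+v)\,\check h(v)\,dv,\qquad T=\sum_kkq_k\,T_{f_k}.$$
The bounded bilinear form $[h,\tilde h]=\int h(w)\tilde h(1/w)\,dw/|w|$ is symmetric. Since the kernel $f(w+v)$ is symmetric, $[T_fh,\tilde h]=[h,T_f\tilde h]$.

**Lemma 2.** *Suppose $\chi\le\varepsilon^4$ and $\Theta<\infty$. Then $T$ is compact, and its spectral radius $r(\lambda)$ satisfies*
$$r=(1+O(\varepsilon))\,\Theta,\qquad \operatorname{Lip}_I(r-\Theta)\le C\varepsilon\sup_I\Theta .$$

*Proof.* Splitting $v$ and $w$ at modulus one leads to the three quantities
$$U_0(f)=f(x),\qquad U_1(f)=\int_{|v|>1}\frac{f(x+v)}{|v|}dv,\qquad U_2(f)=\iint_{|v|,|w|>1}\frac{f(v+w)}{|vw|}\,dv\,dw .$$
Here $|x|\le2$ in $U_0$ and $|x|\le1$ in $U_1$, and all estimates below are uniform in $x$. Direct integration gives $U_2(f)=\int f\Lambda$, where
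$$0\le\Lambda\le2,\qquad \Lambda(\xi)=\frac{2\ln(\xi^2-1)}{|\xi|}\quad\text{for }|\xi|\ge2 .$$

Let $\mathbf 1_k$ be the indicator of $|\xi|\le\varepsilon^2L_k$, and let $e_k=f_k-b_k\mathbf 1_k$. Put $\ell_k=\ln L_k$, so that $\ell_k\ge\varepsilon^{-2}$. Then
$$U_j(\mathbf 1_k)=(2\ell_k)^j(1+O(\varepsilon)),\qquad U_j(|e_k|)\le C\varepsilon\,\ell_k^j/L_k. \tag{11}$$
The first estimate is a direct integration. For the second, use the pointwise bound in (10) inside the window. Outside the window, the Cauchy–Schwarz inequality bounds the contributions to $U_1$ and $U_2$ by $C/(\varepsilon L_k)$ and $C\ell_k/(\varepsilon L_k)$. The second estimate also holds for $\delta e_k$.

*Compactness.* We have $\|T_f\|\le C(\sup_{[-2,2]}|f|+\|f\|_2)$. Suppose $f$ is continuous with compact support. The part of $T_f$ with $|v|\le R$ is compact by the Arzelà–Ascoli theorem, and the norm of the remainder tends to zero as $R\to\infty$. By approximation, every $T_{f_k}$ is compact. The series defining $T$ converges in norm by (11).

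*The eigenvalue.* Let $h\ge0$, let $x_-$ and $x_+$ be its essential infimum and supremum on $[-1,1]$, and let $y=Y(h)$. Summing (11) over $k$ gives, for $|w|\le1$,
$$\begin{aligned}(1-C\varepsilon)(2a_1x_-+a_0y)&\le Th(w)\le(1+C\varepsilon)(2a_1x_++a_0y),\\ (1-C\varepsilon)(4a_2x_-+2a_1y)&\le Y(Th)\le(1+C\varepsilon)(4a_2x_++2a_1y).\end{aligned} \tag{12}$$
The positive matrix
$$\begin{pmatrix}2a_1&a_0\\4a_2&2a_1\end{pmatrix}$$
has largest eigenvalue $\Theta$. Iterating (12) therefore gives $r=(1+O(\varepsilon))\Theta$.

By the Krein–Rutman theorem, $Th=rh$ for some nonzero $h\ge0$. Insert this $h$ in the first line of (12). Since $2a_1\le\Theta/2$, we obtain $x_\pm=(1+O(\varepsilon))\,y\sqrt{a_0}/(2\sqrt{a_2})$. We can thus normalize $h$ so that
$$Y(h)=y:=2\sqrt{a_2},\qquad h=(1+O(\varepsilon))\,x\ \text{ on }[-1,1],\qquad x:=\sqrt{a_0}. \tag{13}$$

*The derivative.* Let $\tilde h,\tilde x,\tilde y$ be the corresponding objects at a second energy $\tilde\lambda$. Symmetry gives
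$$\delta r\,[h,\tilde h]=[(\delta T)h,\tilde h].$$
By (11), (13) and $|\delta b_k|\le C/L_k$,
$$[h,\tilde h]=(1+O(\varepsilon))(x\tilde y+\tilde xy),$$
$$[(\delta T)h,\tilde h]=y\tilde y\,\delta a_0+2(x\tilde y+\tilde xy)\,\delta a_1+4x\tilde x\,\delta a_2+O(\varepsilon a_0a_2).$$
As $\tilde\lambda\to\lambda$, the quotient $\delta r$ stays bounded, and all its limit points lie within $C\varepsilon\Theta$ of
$$2a_1'+\sqrt{a_2/a_0}\;a_0'+\sqrt{a_0/a_2}\;a_2'=\Theta' .$$
This bounds all Dini derivatives of $r-\Theta$ and proves the Lipschitz estimate. ∎

### 3.4. The localized phase

**Lemma 3.** *Under the hypotheses of Lemma 2, the set $\{r<1\}$ is localized.*

*Proof.* Fix $\lambda$ with $r(\lambda)<1$, and cut the cavity tree at depth $m$. At each vertex $x$ of depth $m$, replace $V_x$ by $V_x-t^2\sum_{y\in\partial x}\tilde G_y$, where the $\tilde G_y$ are independent samples of the real solution. Call the resulting matrix $H^{(m)}$.

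All cavity resolvents of $H^{(m)}$ at $\lambda$ have the law of the real solution. Write them as $G_x=1/(tw_x)$. The $w_x$ have a common bounded density $h_0\in\mathcal B$. In particular they are nonzero, and $H^{(m)}-\lambda$ is invertible. The vector $\phi=(H^{(m)}-\lambda)^{-1}\delta_o$ factorizes along paths:
$$t|\phi(x)|=\prod_{y\in[o,x]}|w_y|^{-1}.$$

If $o$ has $k$ children and $y$ is one of them, then $w_o=\xi-1/w_y$, where $\xi$ has density $f_k$ and is independent of the subtree of $y$. Induction on $n\le m$ gives, for every function $F\ge0$,
$$\mathbb E\Big[F(w_o)\sum_{|x|=n}\ \prod_{y\in(o,x]}|w_y|^{-1}\Big]=\int F\,T^nh_0 .$$
Taking $F(w)=\min(1,1/|w|)$, we find
$$\mathbb E\big[\min(1,|w_o|)\,t\|\phi\|_1\big]\le2\sum_{n\ge0}\|T^nh_0\|<\infty .$$
Since $\mathbb E|w_o|^{-1/2}<\infty$, Hölder's inequality bounds $\mathbb E\|\phi\|_2^{1/3}$ uniformly in $m$.

By essential self-adjointness, $H^{(m)}$ converges in the strong resolvent sense to the operator on the cavity tree. Lower semicontinuity and Fatou's lemma then give
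$$\int\frac{\mu_o(dv)}{(v-\lambda)^2}\le\liminf_{m\to\infty}\|\phi\|_2^2<\infty\quad\text{almost surely.}$$
For almost every such $\lambda$, this finiteness passes to the root of $\mathbb T$ by letting $\eta\downarrow0$ in
$$\|(H-z)^{-1}\delta_o\|^2=|G_o|^2\Big(1+t^2\sum_{y\in\partial o}\|(H_y-z)^{-1}\delta_y\|^2\Big).$$
Fubini's theorem and the Simon–Wolff criterion, applied to each component of $\{r<1\}$, finish the proof. ∎

### 3.5. The extended phase

Call $\lambda$ *regular* if $G_o(\lambda+i0)$ exists and is finite almost surely on the cavity tree. Almost every $\lambda$ is regular. Suppose that at a regular $\lambda$ this boundary value is almost surely real. Its law is then a real solution of (3), and it defines densities $f_k$ through (9). Put
$$M(\xi)=\begin{pmatrix}\xi&-1\\1&0\end{pmatrix},\qquad Z_n=\sum_{k_1,\dots,k_n}\Big(\prod_{j=1}^nk_jq_{k_j}\Big)\,\mathbb E\,\|M(\xi_n)\cdots M(\xi_1)\|^{-1},$$
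where the $\xi_j$ are independent with densities $f_{k_j}$. If $w_1=\xi_1-\Gamma$ and $w_{j+1}=\xi_{j+1}-1/w_j$, then
$$M(\xi_n)\cdots M(\xi_1)\binom1\Gamma=w_1\cdots w_{n-1}\binom{w_n}1. \tag{14}$$

**Lemma 4.** *If the boundary value at a regular $\lambda$ is almost surely real, then $Z_n\le1$ for all $n$.*

*Proof.* Fix $k_0\ge1$ with $q_{k_0}>0$. In this proof, $c_*$ denotes positive constants that depend only on $k_0q_{k_0}$ and $f_{k_0}$.

*Step 1: four steps randomize a vector.* Let $S$ be a product of four independent matrices $M(\xi_j)$, each $\xi_j$ having density $f_{k_0}$. We claim that for every real unit vector $e$, the law of $Se$ dominates $c_*$ times Lebesgue measure on the annulus $1/8\le|v|\le1/4$.

Write $e=(v_1,v_0)$ and $v_{j+1}=\xi_jv_j-v_{j-1}$. If $\xi_1$ lies in the appropriate one of the intervals $\pm[1,2]$, then $1\le|v_2|\le3$. Given such a $\xi_1$, the pair $(v_4,v_3)$ has density
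$$\frac1{|v_2v_3|}\,f_{k_0}\Big(\frac{v_3+v_1}{v_2}\Big)f_{k_0}\Big(\frac{v_4+v_2}{v_3}\Big),$$
which is at least $c_*$ on the set $\{|v_4|\le1,\ 1/8\le|v_3|\le1\}$. For each $v$ in the annulus, $M(\xi_4)^{-1}v$ lies in this set for all $\xi_4$ in one of the intervals $\pm[1,2]$. Since $\det M(\xi_4)=1$, the claim follows.

*Step 2: contracting products.* Let $M,M'\in SL_2(\mathbb R)$ satisfy $\|M\|\le\|M'\|$. Consider the points $v$ of the annulus whose component along the most expanded direction of $M'$ is at most $1/(4\|M\|\|M'\|)$ in modulus. They satisfy
$$\|M'v\|\le\frac1{4\|M\|}+\frac1{4\|M'\|}\le\frac1{2\|M\|}.$$
Applying step 1 to $Me/\|Me\|$ therefore gives
$$\mathbb P_S\big(\|M'SMe\|\le\tfrac12\big)\ge\frac{c_*}{\|M\|\|M'\|}.$$

Let $m=2n+4$ and $k_*\ge k_0$, and let $Z_n^*$ be the sum $Z_n$ restricted to $k_j\le k_*$. Take $M$ and $M'$ to be the products of the first and last $n$ factors in a product of length $m$. By symmetry between these two blocks, the restriction $\|M\|\le\|M'\|$ loses at most a factor two after summation. Hence
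$$W:=\sum_{k_1,\dots,k_m\le k_*}\Big(\prod_jk_jq_{k_j}\Big)\inf_{|e|=1}\mathbb P\big(\|M(\xi_m)\cdots M(\xi_1)e\|\le\tfrac12\big)\ \ge\ c_*(Z_n^*)^2. \tag{15}$$

*Step 3: $W\le1$.* Work on the cavity tree at $z=\lambda+i\eta$, and put
$$\Gamma_x=tG_x=\frac1{w_x},\qquad \Omega_x=\frac{\operatorname{Im}\Gamma_x}{1+|\Gamma_x|^2}=\frac{-\operatorname{Im}w_x}{1+|w_x|^2}.$$
The law of $\Omega_x$ has no atoms, because $V_x$ has a density. Fix $\beta\in(0,1)$ and choose $\omega_\eta$ with $\mathbb P(\Omega_o\ge\omega_\eta)=\beta$. Call $x$ *marked* if $\Omega_x\ge\omega_\eta$. This event depends only on the subtree of $x$.

Let $x=x_0$ have depth $m$ and ancestors $x_1,\dots,x_m=o$. Set
$$\xi_j=\frac{V_{x_j}-z}t-\sum_{y\in\partial x_j\setminus x_{j-1}}\Gamma_y,\qquad R_x(\eta)=\frac{\|M(\xi_m)\cdots M(\xi_1)(1,\Gamma_x)^{\mathsf T}\|}{\|(1,\Gamma_x)\|}.$$
Equation (2) gives $-\operatorname{Im}w_{x_j}\ge\operatorname{Im}\Gamma_{x_{j-1}}$. Multiplying these inequalities and using (14), we get
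$$\Omega_o\ge\Omega_x/R_x(\eta)^2 .$$
Let $\mathcal N$ count the marked vertices $x$ of depth $m$ that have $R_x(\eta)\le1$ and whose ancestors each have at most $k_*$ children. If $\mathcal N\ge1$, the root is marked.

As $\eta\downarrow0$, $R_x(\eta)$ converges almost surely to $R_x(0)$, which is built from real boundary values. Thus the event $\{R_x(0)\le\frac12,\ R_x(\eta)>1\}$ has probability $o(1)$. Given the offspring numbers $k_j$ of the ancestors, the limiting $\xi_j$ are independent, have densities $f_{k_j}$, and are independent of the subtree of $x$. It follows that $\mathbb E\mathcal N\ge\beta W-o(1)$.

There are at most $k_*^m$ candidate vertices, and two of them are both marked with probability $\beta^2$. By Bonferroni's inequality,
$$\beta\ge\mathbb P(\mathcal N\ge1)\ge\beta W-k_*^{2m}\beta^2-o(1).$$
Letting $\eta\downarrow0$ and then $\beta\downarrow0$ gives $W\le1$.

By (15), letting $k_*\to\infty$, the sequence $Z_n$ is bounded. It satisfies $Z_{n+n'}\ge Z_nZ_{n'}$, so $Z_n\le1$ for all $n$. ∎

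**Lemma 5.** *Let $\lambda\in I$ be regular. The boundary value is not almost surely real in either of the following cases:*

*(i) $\chi>\varepsilon^4$;*

*(ii) $\chi\le\varepsilon^4$, and either $\Theta=\infty$ or $r(\lambda)>1$.*

*In both cases $\mathbb EK>1$.*

*Proof.* In both cases $\Theta\ge1/2$, by (8) or Lemma 2. By (7), $\Theta\le Ct\ln(1/t)\,\mathbb EK$, so $\mathbb EK>1$. Now suppose that the boundary value is real. We contradict Lemma 4.

(i) By (A1) in the appendix, every real solution satisfies $|\mathbb Ee^{i\theta G}-1|\le C|\theta|$. The variables $t^2\sum_{i<k}G_i/(1+kt^2)$ then obey the same bound, so they are uniformly tight. Consequently the variable (9) satisfies $\mathbb P(|\xi|\le CL_k)\ge1/2$. Since $\|M(\xi)\|\le1+|\xi|$,
$$Z_1\ge C^{-1}\sum_k\frac{kq_k}{L_k}=\frac{\chi}{Ct}>1 .$$

(ii) By Lemma 1, the boundary value has the law used to define $T$. Put
$$F_*(\xi)=\mathbf 1_{|\xi|\le R}\sum_{k\le k_*}kq_kf_k(\xi),\qquad T_*=T_{F_*}.$$
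For large $k_*$ and $R$, the spectral radius of $T_*$ exceeds one. If $\Theta<\infty$, this holds because $T_*\to T$ in norm and an isolated eigenvalue is stable under small perturbations. If $\Theta=\infty$, first restrict all sums to $k\le k_*$. The estimates (12) remain valid, and the restricted $\Theta$ diverges with $k_*$. Then take $R$ large.

Let $h_1(w)=1/(1+|w|)$, so that $\check h_1=h_1$. Below, $C_*$ denotes constants depending on $F_*$ and $R$. Since $F_*$ is bounded with compact support,
$$|T_*h|\le C_*\|h\|\,h_1,\qquad \|T_*h\|\le C_*\,[\,|h|,h_1].$$
Hence $\|T_*^{n+2}\|\le C_*[T_*^nh_1,h_1]$. With $w_j$ as in (14),
$$[T_*^nh_1,h_1]=\int\prod_{j=1}^nF_*(\xi_j)\,d\xi_j\int\frac{h_1(\Gamma)\,h_1(w_n)}{|w_1\cdots w_{n-1}|}\,d\Gamma .$$
Put $M=M(\xi_n)\cdots M(\xi_1)$ and $\Gamma=\tan\vartheta$. The singular values of $M$ are $\|M\|^{\pm1}$. By (14), the inner integral is at most
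$$\int_{-\pi/2}^{\pi/2}\frac{d\vartheta}{\|M(\cos\vartheta,\sin\vartheta)^{\mathsf T}\|}\le C\,\frac{1+\ln\|M\|}{\|M\|}.$$
Since $\|M\|\le(1+R)^n$, we obtain $\|T_*^{n+2}\|\le C_*nZ_n$. Therefore $Z_n\to\infty$. ∎

*Proof of Theorem 1.* Let $B\subset I$ be the set of energies at which (i) or (ii) holds. We show that $B$ is extended.

For regular $\lambda\in B$, let $\pi_0<1$ be the probability that the boundary value on the cavity tree is real. By (2), it is real exactly when the boundary values at all children are real. Thus $\pi_0=\mathbb E\pi_0^K$. Since $\mathbb EK>1$, the number $\pi_0$ is the extinction probability. Finite trees have real boundary values, so $\operatorname{Im}G_o(\lambda+i0)>0$ almost surely on infinite cavity trees.

On an infinite $\mathbb T$, the sum $\sum_{y\in\partial o}G_y(\lambda+i0)$ is therefore almost surely finite with positive imaginary part, for all $\lambda\in B$ outside a null set. This null set does not depend on $V_o$, so by spectral averaging it carries no $\mu_o$-mass. On the rest of $B$, Eq. (2) gives $0<\operatorname{Im}G_o(\lambda+i0)<\infty$. Hence $B$ is extended.

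In case (a), either $\chi>\varepsilon^4$, or $\Theta=\infty$, or Lemma 2 gives $r>1$ on $I$. So $B=I$. In case (b), $\Theta\le C$ on $I$, and (8) gives $\chi\le Ct\le\varepsilon^4$. Lemmas 2 and 3 apply, and $B=\{r>1\}$. ∎

## 4. Results for specific degree distributions

Along a sequence of degree distributions, we say that the *critical hopping* at $\lambda$ is asymptotically $t_c$ if there is a fixed $t_1>0$ with the following property. For every $\epsilon\in(0,1)$, far enough along the sequence, a neighbourhood of $\lambda$ is localized for each $t\le(1-\epsilon)t_c$ and extended for each $t\in[(1+\epsilon)t_c,t_1]$. We assume (1) throughout.

### 4.1. Negative binomial degrees

Let $\bar K=\mathbb EK=\langle k(k-1)\rangle/\langle k\rangle$ be the mean branching number.

**Corollary 1.** *Suppose that $\bar K$ is finite and tends to infinity, and that $K/\bar K$ is uniformly integrable. Then the critical hopping is asymptotically*
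$$t_c=\frac1{4\rho(\lambda)\,\bar K\ln\bar K}. \tag{16}$$
*Moreover, let $t=b/(\bar K\ln\bar K)$ with $b>0$ fixed, and suppose that the roots of $4b\rho(\lambda)=1$ in $I$ are simple and interior. For large $\bar K$, the interval $I$ splits into alternately localized and extended intervals. There is exactly one mobility edge for each root, and it converges to that root.*

*Proof.* By (7), with $u=kt^2$,
$$\rho_u\,(\ln L_k)^j=\big(\rho_u+O(\varepsilon^2)\big)(\ln1/t)^j\quad\text{in }C^1(I).$$
Also $\rho_u\to\rho$ in $C^1(I)$ as $u\to0$. Uniform integrability then gives
$$\frac{\Theta}{4\bar Kt\ln(1/t)}\to\rho\quad\text{in }C^1(I),\ \text{uniformly for }t\le\bar K^{-2/3}.$$
It also bounds $\mathbb P(K\ge\bar K/2)$ away from zero. So $a_0$ is at least a constant times $\min(\bar Kt,1/t)$, and $\Theta>2$ for $\bar K^{-2/3}\le t\le t_1$ if $t_1$ is small. Both claims follow from Theorem 1. ∎

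The negative binomial distribution of [3] has mean $c$ and variance $c+c^2/\alpha$. Its offspring law is negative binomial with shape $\alpha+1$ and mean $\bar K=c(1+1/\alpha)$. The corollary therefore applies whenever $c(1+1/\alpha)\to\infty$, including $\alpha\to0$ at fixed $c$. For fixed $\alpha$ and $c\to\infty$ it gives
$$t_c=\frac{\alpha}{\alpha+1}\cdot\frac1{4\rho(\lambda)\,c\ln c}.$$
Degree fluctuations thus raise the critical disorder by the factor $1+1/\alpha$.

### 4.2. Scale-free degrees

Let the degrees be $k=\lceil c\kappa\rceil$, where $\kappa>0$ has mean one and a fixed density with $\nu(\kappa)\sim\nu_0\kappa^{-\gamma}$ as $\kappa\to\infty$. The mean degree is then $c+O(1)$. Corollary 1 covers $\gamma>3$. For $2<\gamma<3$ define
$$\Psi_\gamma(\lambda)=\int_0^\infty u^{2-\gamma}\rho_u(\lambda)\,du .$$

**Corollary 2.** *As $c\to\infty$, the critical hopping is asymptotically*
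$$t_c=\begin{cases}\big[4\nu_0\,\rho(\lambda)\,c\ln^2c\big]^{-1},&\gamma=3,\\[6pt] \Big[\dfrac{4(\gamma-2)}{2\gamma-5}\,\nu_0\,\Psi_\gamma(\lambda)\,c^{\gamma-2}\ln c\Big]^{-1/(2\gamma-5)},&5/2<\gamma<3.\end{cases}$$
*If $2<\gamma\le5/2$, there is $t_1>0$ such that $I$ is extended for all large $c$ and all $0<t\le t_1$.*

*Proof.* The range $c^{-2/3}\le t\le t_1$ is handled as in Corollary 1. For $t\le c^{-2/3}$, write
$$a_j=\frac t{\langle k\rangle}\int\nu(\kappa)\,k(k-1)\,\rho_{(k-1)t^2}(\lambda)\,(\ln L_{k-1})^j\,d\kappa .$$
Any bounded range of $\kappa$ contributes at most a constant times $ct(\ln1/t)^j$, which is negligible because $ct^2\to0$. In the rest, substitute $u=c\kappa t^2$. For $\gamma<3$, the function $u^{2-\gamma}\ln^2(2+u)/(1+u)$ is integrable, so dominated convergence gives
$$\Theta\sim4\nu_0\Psi_\gamma(\lambda)\,c^{\gamma-2}\,t^{2\gamma-5}\ln(1/t). \tag{17}$$
For $\gamma=3$, the integral is logarithmic on $ct^2\ll u\ll1$, and
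$$\Theta\sim4\nu_0\rho(\lambda)\,ct\,\ln\big(1/(ct^2)\big)\ln(1/t).$$
Both relations are uniform in $t\le c^{-2/3}$ and $\lambda\in I$. For $\gamma>5/2$, the right-hand sides increase with $t$ in this range and cross one at $(1+o(1))t_c$. For $\gamma\le5/2$, the right-hand side of (17) diverges uniformly. Theorem 1 gives the claims. ∎

Below $\gamma=3$, the transition is controlled by hubs of degree about $t^{-2}$. It then depends on the whole potential distribution, through $\Psi_\gamma$. For the standard Cauchy density, $\rho_u(0)=1/(\pi(1+u))$ and $\Psi_\gamma(0)=1/\sin(\pi\gamma)$.

The threshold $5/2$ does not require large connectivity. Fix a degree distribution with $p_k$ of order $k^{-\gamma}$, where $2<\gamma<3$. By (7), $\Theta$ is of order $t^{2\gamma-5}\ln(1/t)$ as $t\to0$. At all sufficiently strong disorders, $I$ is therefore localized if $\gamma>5/2$ and extended if $\gamma\le5/2$.

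### 4.3. Delocalization by disorder

Every offspring law arises from a degree distribution of finite mean, namely $p_{k+1}\propto q_k/(k+1)$.

**Corollary 3.**

*(a) Let $q_D=D^{-1/2}$ and $q_2=1-q_D$, so that all degrees equal $3$ or $D+1$. For large $D$, the interval $I$ is localized at $t=D^{-1/4}$, extended at $t=D^{-1/2}$, and localized again at $t=D^{-1}$.*

*(b) Let $D_m=2^{4^m}$ and $q_{D_m}=D_m^{-1/2}$ for $m\ge1$, with the remaining mass at $2$. For all large $m$, the interval $I$ is extended at $t=D_m^{-1/2}$ and localized at $t=D_m^{-1}$. The two phases thus alternate infinitely often as the disorder increases.*

*Proof.* By (7),
$$a_j\asymp\sum_kq_k\min(kt,1/t)\,(\ln L_k)^j. \tag{18}$$
At $t=D^{-1/2}$, the term $k=D$ gives $a_0\ge C^{-1}$, so $\Theta\to\infty$ by (8). The same holds at $t=D_m^{-1/2}$.

At the other two values of $t$ in (a), every $a_j$ is at most $CD^{-1/4}\ln^2D$. At $t=D_m^{-1}$ in (b), the terms $k\le D_m$ contribute at most $CD_m^{-1/2}\ln^2D_m$. The remaining terms contribute at most
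$$CD_m\sum_{i>m}D_i^{-1/2}\ln^2D_i\le CD_m^{-1}\ln^2D_m .$$
In these cases $\Theta\to0$. Theorem 1 completes the proof. ∎

Equation (18) explains the effect. A vertex with $k\ll t^{-2}$ children contributes $kt$ to the number of resonances, which decreases with the disorder. A vertex with $k\gg t^{-2}$ children has a self-energy of width $kt^2$. It contributes $1/t$, which increases with the disorder.

## 5. Summary and discussion

For potentials satisfying (1), at strong disorder and on compact energy intervals, the Anderson transition on the limiting tree of the configuration model lies at $\Theta=1$ to leading order. The approximation is uniform in the degree distribution. It also controls the derivative in the energy, so transversal solutions of $\Theta=1$ correspond to sharp mobility edges.

The degree-proportional self-energy of [3] survives at the transition in a different role. The self-energy of a node is real and random there, and $kt^2g(\lambda)$ gives the centre and the width of its approximately Cauchy law. Moderate heterogeneity replaces the branching number by its mean. Strong heterogeneity changes the scaling of the critical disorder, removes the transition, or makes it re-entrant.

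Our results concern the infinite tree, that is, the resolvent equations with the size sent to infinity before the regularizer is removed. They do not describe individual eigenvectors of finite graphs, the critical behaviour at a mobility edge, or the weak-disorder regime. We do not expect the error $(\ln1/t)^{-1/2}$ to be optimal.

## Appendix. Estimates on characteristic functions

We prove Lemma 1. For a real random variable $G$ and $\theta>0$, put
$$\varphi(\theta)=\mathbb Ee^{i\theta G},\qquad \psi(\theta)=\frac{\varphi(\theta)-1}{i\theta}.$$
For functions of $\lambda\in I$ we use the submultiplicative norm $|F|_*=\sup_I|F|+\operatorname{Lip}_IF$.

Let $j(y)=J_1(2\sqrt y)/\sqrt y$, where $J_1$ is the Bessel function. It satisfies $|j|\le1$ and $|j(y)-1|\le C\sqrt y$. For $\operatorname{Im}w<0$ we have the identity
$$e^{i\theta/w}=1-\theta\int_0^\infty j(\theta s)e^{-isw}ds,$$
used for random graphs in [23]. Let $\Sigma$ be real and independent of $V$. Set $w=V-\Sigma-i\eta$, take expectations and let $\eta\downarrow0$. For $G=1/(V-\Sigma)$ this gives
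$$\psi(\theta)=i\int_0^\infty j(\theta s)\,\hat\rho(s)\,\mathbb Ee^{is\Sigma}\,ds,\qquad |\psi|\le C_0:=\|\hat\rho\|_1. \tag{A1}$$
This requires no assumption on $\chi$. Let $\psi^0_\lambda$ correspond to $\Sigma=\lambda$. By (1) and (4), $|\psi^0_\lambda(\theta)-g(\lambda)|_*\le C\sqrt\theta$.

**Existence and uniqueness.** Assume now that $\chi\le\varepsilon^4$. Let $\mathcal S_\lambda$ be the map on real laws defined by the right-hand side of (3). If the input has $|\psi|\le C_0$, then $S=t^2\sum_{i\le K}G_i$ satisfies
$$|\mathbb Ee^{isS}-1|\le\mathbb E\min(2,C_0sKt^2)\le C(1+s)\chi. \tag{A2}$$
By (A1), the output has $\|\psi-\psi_\lambda^0\|_\infty\le C\chi$. Since $\operatorname{Im}g\ge C^{-1}$ on $I$, the output satisfies $|\varphi(\theta)|\le1-\theta/C$ for $\theta$ below a fixed constant.

By (A2), also $\mathbb P(|S|\le1)\ge1/2$. The output therefore has density at least $C^{-1}$ on $[1,2]$, which bounds $|\varphi|$ away from one for all larger $\theta$. For a suitable $c_0=c_0(\rho,I)>0$, the output thus belongs to the class $\mathcal D$ of laws with
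$$|\psi|\le C_0,\qquad |\varphi(\theta)|\le e^{-c_0\min(\theta,1)}. \tag{A3}$$
By Lévy's continuity theorem, $\mathcal D$ is complete for the distance $d=\|\psi-\tilde\psi\|_\infty$. For two laws in $\mathcal D$,
$$|\varphi(st^2)^k-\tilde\varphi(st^2)^k|\le kst^2e^{-c_0(k-1)\min(st^2,1)}\,d\le C(1+s)\min(1,kt^2)\,d .$$
Inserting this in (A1) shows that $\mathcal S_\lambda$ contracts $\mathcal D$ by a factor $C\chi$. It has a unique fixed point there, with functions $\varphi_\lambda,\psi_\lambda$. Every real solution of (3) has $|\psi|\le C_0$ by (A1), so it lies in $\mathcal D$ and equals this fixed point.

**Dependence on the energy.** Subtract the fixed-point equations at two energies. Changing the input law contributes at most $C\chi\|\delta\psi\|_\infty$ to the difference quotient. Changing the factor $e^{is\lambda}$ contributes $\delta\psi^0$, with an error that by (A2) is at most
$$\int_0^\infty s|\hat\rho(s)|\min\big(2,C(1+s)\chi\big)\,ds\le C\sqrt\chi .$$
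Consequently
$$|\psi_\lambda(\theta)|_*\le C,\qquad |\psi_\lambda(\theta)-g(\lambda)|_*\le C(\sqrt\theta+\sqrt\chi). \tag{A4}$$

**The densities.** Put $u=kt^2$ and $\sigma=s(1+u)$, and define
$$\Phi(s)=e^{is\lambda}\varphi_\lambda(st^2)^{k-1},\qquad \Phi^0(s)=e^{is\lambda+isug(\lambda)}.$$
Fourier inversion gives
$$f_k(\xi)=\frac t\pi\operatorname{Re}\int_0^\infty\hat\rho(s)e^{ist\xi}\Phi(s)\,ds,\qquad b_k=\frac t\pi\operatorname{Re}\int_0^\infty\hat\rho(s)\Phi^0(s)\,ds. \tag{A5}$$
Let $\mathcal E(s)=e^{-c_1su}+e^{-c_1u}$, with $c_1=c_1(\rho,I)>0$ small. By (A3), (A4) and $k\ge u$,
$$|\Phi(s)|_*+|\Phi^0(s)|_*\le C(1+\sigma)\,\mathcal E(s). \tag{A6}$$

Suppose that $|\xi|\le\varepsilon^2L_k$ and $\varepsilon^2\sigma\le1$. Then $st^2\le t^2/\varepsilon^2\le\varepsilon^4$. By (A4), we can write $\varphi_\lambda(st^2)=\exp\big(ist^2(g+\Delta)\big)$ with $|\Delta|_*\le C\varepsilon^2$. Hence
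$$e^{ist\xi}\Phi=\Phi^0e^{isQ},\qquad Q=t\xi+(k-1)t^2\Delta-t^2g,\qquad |sQ|_*\le C\varepsilon^2\sigma .$$
Using (A6) alone when $\varepsilon^2\sigma>1$, we obtain for all $s>0$
$$|e^{ist\xi}\Phi-\Phi^0|_*\le C\min(1,\varepsilon^2\sigma)(1+\sigma)\,\mathcal E\le C\varepsilon(1+\sigma)^{3/2}\mathcal E. \tag{A7}$$

Finally, (1) implies
$$\int_0^\infty|\hat\rho|\,(1+\sigma)^{3/2}\mathcal E\,ds+\int_0^\infty|\hat\rho|^2(1+\sigma)^2\mathcal E^2\,ds\le\frac C{1+u}.$$
For $u\le1$ this follows from the decay of $\hat\rho$. For $u>1$, rescale $s$ by $u$ in the terms containing $e^{-c_1su}$. The terms containing $e^{-c_1u}$ are exponentially small in $u$.

The first integral, with (A5) and (A7), gives $|f_k(\xi)-b_k|_*\le C\varepsilon/L_k$. The second, with (A6) and Plancherel's theorem, gives $\|f_k\|_2^2+\|\delta f_k\|_2^2\le C/L_k$. This proves Lemma 1. ∎

## References

[1] Anderson P W 1958 *Phys. Rev.* **109** 1492

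[2] Abou-Chacra R, Anderson P W and Thouless D J 1973 *J. Phys. C* **6** 1734

[3] Silva J D and Metz F L 2022 Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties, arXiv:2209.06805

[4] Tapias D and Sollich P 2023 *Europhys. Lett.* **144** 41001

[5] Silva J D, Tapias D, Sollich P and Metz F L 2024 Spectral properties, localization transition and multifractal eigenvectors of the Laplacian on heterogeneous networks, arXiv:2408.13322

[6] Aizenman M and Molchanov S 1993 *Commun. Math. Phys.* **157** 245

[7] Klein A 1998 *Adv. Math.* **133** 163

[8] Aizenman M and Warzel S 2013 *J. Eur. Math. Soc.* **15** 1167

[9] Bapst V 2014 *J. Math. Phys.* **55** 092101

[10] Aggarwal A and Lopatto P 2025 Mobility edge for the Anderson model on the Bethe lattice, arXiv:2503.08949

[11] Liu S and Lopatto P 2026 Mobility edge for the Anderson model on random regular graphs, arXiv:2603.14230

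[12] Aggarwal A, Bordenave C and Lopatto P 2022 Mobility edge for Lévy matrices, arXiv:2210.09458

[13] Keller M 2012 *Ann. Henri Poincaré* **13** 1745

[14] Arras A and Bordenave C 2023 *Commun. Math. Phys.* **403** 495

[15] Becker S and Oltman I 2026 Quantum percolation conjecture on regular trees, arXiv:2609.38017

[16] Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees, 2026, arXiv:2612.26946

[17] Sade M, Kalisky T, Havlin S and Berkovits R 2005 *Phys. Rev. E* **72** 066123

[18] Goda M, Nishino S and Matsuda H 2006 *Phys. Rev. Lett.* **96** 126401

[19] Aldous D and Lyons R 2007 *Electron. J. Probab.* **12** 1454

[20] Bordenave C 2017 Spectrum of random graphs, in *Advanced Topics in Random Matrices* (Panoramas et Synthèses 53)

[21] Simon B and Wolff T 1986 *Commun. Pure Appl. Math.* **39** 75

[22] Aizenman M and Warzel S 2015 *Random Operators* (Providence: American Mathematical Society)

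[23] Khorunzhy O, Shcherbina M and Vengerovsky V 2004 *J. Math. Phys.* **45** 1648
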